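# Undetected Divergence of a Constrained Anti-Hebbian Learning Algorithm and the Critical Re-Initialization Exponent at Learning Rate $a/t$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choy and Siu proposed to stabilize the constrained anti-Hebbian rule of Gao, Ahmad, and Swamy by re-initializing it when its self-feedback gain becomes large. We show that this test can miss divergence altogether. For a two-weight identification problem with bounded independent samples and learning rate $1/t$, there is a positive probability, even from zero initial weights, that the weights tend to infinity, the gain tends to zero, and the test never fires. We then determine how far the test can be repaired. Suppose that there are at least two weights, the learning rate is $a/t$, and the threshold is proportional to $t^{-\beta}$ with $\beta\ge0$. Consider all bounded, independent, identically distributed data having a density and a unique total least-squares solution. The scheme converges almost surely on all such data if and only if $1/2\le\beta<1$. In this setting it therefore suffices to compare the squared gain with the learning rate, and no bound on the solution is needed.**

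***Index Terms*—Constrained anti-Hebbian learning algorithm, divergence detection, re-initialization, stochastic approximation, total least squares.**

## I. INTRODUCTION

When a linear model $d=\mathbf w^T\mathbf x$ is fitted to measurements with errors in both the input $\mathbf x\in\mathbb R^n$ and the output $d$, a natural criterion is total least squares (TLS) [1]. Write $\xi=[\mathbf x;d]$ for a data vector, $\Psi=[\mathbf w;-1]$ for the state, and $\mathbf R=E(\xi\xi^T)$. Throughout, the samples $\xi(t)$ are independent copies of $\xi$, whose distribution we call the *source*. A source is *regular* if

- it has zero mean, bounded support, and a density;
- the smallest eigenvalue $\lambda$ of $\mathbf R$ is simple, and its unit eigenvector $\nu$ has last component $c\ne0$.

The TLS solution is then $\Psi^*=-\nu/c$.

Following the anti-Hebbian rules of Xu *et al.* [2], Gao *et al.* [3] introduced the division-free rule

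$$\Psi(t+1)=\Psi(t)-\mu(t)\eta(t)\big(\xi(t)+d(t)\Psi(t)\big),\qquad \eta(t)=\Psi(t)^T\xi(t),\tag{1}$$

which keeps the last component equal to $-1$. Choy and Siu [4] proved that its differential equation blows up in finite time when started where $\Psi^T\Psi^*<0$, and converges when started at $\Psi_0=[\mathbf 0;-1]$. They proposed to reset the state to $\Psi_0$ whenever divergence is detected.

Two detectors are offered in [4, Sec. V]. The first compares $|\Psi(t)|$ with a known bound on the solution. The second, which is cheaper, watches for large values of the self-feedback gain

$$m(t)=\mu(t)\eta(t)d(t),\tag{2}$$

a number that (1) computes anyway. A proof of almost sure convergence is outlined there for bounded data and learning rates such as $1/t$. The outline treats re-initialization as equivalent to a bound on $|\Psi(t)|$.

The objective of this paper is to find out when the second detector works. We take

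$$\mu(t)=a/t,\qquad\theta(t)=\theta_0t^{-\beta},\qquad a,\theta_0>0,\quad\beta\ge0.\tag{3}$$

An *alarm* occurs at time $t$ if $|m(t)|>\theta(t)$. The *monitored rule* sets $\Psi(t+1)=\Psi_0$ after an alarm and applies (1) otherwise. It starts from a given state at a given time $t_0\ge1$, and its clock is never reset. The gain test of [4] is the case $\beta=0$.

In Section II, we construct sources on which the weights can diverge without an alarm. This disproves almost sure convergence under the gain test, whatever constant threshold is chosen. It does not contradict the norm test or the theorem of [4] on the differential equation. In Section III, we review related approaches and prove that, for $n\ge2$, the exponents which work for all regular sources are exactly $1/2\le\beta<1$. Section IV discusses the repaired test and the limits of the results.

Replacing $\xi$ by $\sqrt a\,\xi$ and $\mu(t)$ by $1/t$ changes neither $\Psi(t)$ nor $m(t)$, so we take $a=1$ in all proofs. A superscript $+$ denotes the value at time $t+1$, and $E_t$ denotes expectation given the samples before time $t$. The letter $C$ denotes constants independent of $t$.

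## II. UNDETECTED DIVERGENCE OF THE LEARNING RULE

Let $n\ge2$ and $0<\kappa<1/2$, and consider the identification problem

$$x_i=\bar x_i+n_i\quad(1\le i\le n),\qquad d=\tfrac12\bar x_2+n_o.\tag{4}$$

All the variables $\bar x_i,n_i,n_o$ are independent and uniform on intervals centered at zero. The noises have variance $1$, the signal $\bar x_1$ has variance $2-\kappa$, and the other signals have variance $4$. Then $\mathbf R-\mathbf I$ is positive semidefinite, with kernel spanned by $\Psi^*=[0,\frac12,0,\dots,0,-1]^T$. The source is regular, and its support contains a ball centered at the origin. For $n=2$ and $\kappa=0.4$,

$$\mathbf R=\begin{bmatrix}2.6&0&0\\0&5&2\\0&2&2\end{bmatrix},\tag{5}$$

whose eigenvalues $6$, $2.6$, and $1$ are well separated.

The essential feature of (4) is that the first input is irrelevant. In general, write $\mathbf x=[x_1;\tilde{\mathbf x}]$ and $\mathbf w=[w_1;\tilde{\mathbf w}]$, and define

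$$\mathbf b=E(\tilde{\mathbf x}d),\qquad\gamma=\frac{\mathbf b}{E(d^2)},\qquad\mathbf u=\tilde{\mathbf x}-\gamma d,\qquad\mathbf K=E(\mathbf u\mathbf u^T)-E(x_1^2)\mathbf I.\tag{6}$$

Note that $E(\mathbf ud)=\mathbf 0$. For (4) we have $\mathbf b=[2,0,\dots,0]^T$ and $\mathbf K=\operatorname{diag}(\kappa,2+\kappa,\dots,2+\kappa)$.

*Theorem 1:* Let the source be bounded, with $n\ge2$ and $E(x_1^2)E(d^2)>0$. Let $x_1$ have zero mean and be independent of $(\tilde{\mathbf x},d)$. Suppose that the smallest eigenvalue $\kappa$ of $\mathbf K$ has a unit eigenvector $\mathbf f$ with $\mathbf b^T\mathbf f\ne0$, and that

$$\frac{1+\beta}{3}<a\kappa<\frac12.\tag{7}$$

Fix $\alpha$ with $\beta<\alpha<3a\kappa-1$. Then the monitored rule with (3) has the following properties.

1) For each $\epsilon\in(0,1)$ and all large $T$, there is a nonempty open set $O_T\subset\mathbb R^n$ such that, from any $\mathbf w(T)\in O_T$, with probability at least $1-\epsilon$ no alarm occurs at any $t\ge T$ and

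$$w_1(t)\ge\sqrt t,\quad |m(t)|\le Ct^{-\alpha}\quad(t\ge T),\qquad\frac{\Psi(t)}{|\Psi(t)|}\to[1,0,\dots,0]^T.\tag{8}$$

2) Suppose also that the support contains a ball centered at the origin. Then, from every initial time and state, the event in 1) occurs for some $T$ with positive probability. From the initial state $\Psi_0$, it occurs with positive probability without any earlier alarm. $\square$

In particular, the source (5) defeats every constant threshold when $\mu(t)=1/t$.

Before the proof, we explain (7) informally. Put $\ell=t^{-\kappa}$. On the runs in question, $y=t/w_1$ resembles a random walk with bounded steps. The mean field gives it a drift of order $-\ell$ toward zero, which is the blow-up found in [4]. The second-order term of the update adds a repulsion of order $1/y$, with the coefficient of a three-dimensional Bessel process. Such a walk lives at height $1/\ell$ and relaxes in $\ell^{-2}$ steps. In each such period it descends to the alarm height $t^\beta$ with probability about $\ell t^\beta$. The alarm rate is thus about $t^{\beta-3\kappa}$, which is summable by the first inequality in (7). The second inequality keeps $\ell$ above the sampling fluctuation $t^{-1/2}$, so that noise need not reverse the drift.

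Walks with drift of order $1/y$ go back to Lamperti [5], and suppression of blow-up by multiplicative noise is known in continuous time [6]. The proof below uses no result from either paper.

*Proof of Theorem 1:* Choose the sign of $\mathbf f$ so that $\mathbf b^T\mathbf f=-2\omega<0$. Put $v=E(x_1^2)E(d^2)$ and $\ell=t^{-\kappa}$. Note that $0<\alpha<3\kappa-1<\kappa$. For $w_1>0$, define

$$h=\frac1{w_1},\qquad g=\frac{w_1}{t},\qquad\mathbf z=h(\tilde{\mathbf w}+\gamma),\qquad\mathbf Z=\frac{\mathbf z}{\ell},$$

$$\zeta=h\eta=x_1+(\mathbf z-h\gamma)^T\tilde{\mathbf x}-hd,\qquad\Delta=g\zeta(d+hx_1).$$

Substitution into (1) and (2) gives $m=g\zeta d$, $w_1^+=w_1(1-\Delta)$, and

$$g^+=\frac{t}{t+1}\,g(1-\Delta),\qquad\mathbf z^+=\mathbf z-\frac{\zeta(\mathbf u-x_1\mathbf z)}{t(1-\Delta)}.\tag{9}$$

We first estimate one step in the region

$$w_1\ge\sqrt t,\qquad g\le t^{-\alpha},\qquad|\mathbf Z-\mathbf f|\le\omega/|\mathbf b|.\tag{10}$$

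All estimates are for large $t$, uniformly over this region and the support of the source.

In (10) we have $h\le t^{-1/2}=o(\ell)$, $|\mathbf z|\le2\ell$, and $-3\omega\ell\le\mathbf b^T\mathbf z\le-\omega\ell$. Both $m$ and $\Delta$ are $O(g)$. Since $\alpha>\beta$, no alarm is possible. Also $|\Delta|\le1/2$, so that $w_1^+>0$. From $\zeta=x_1+\mathbf z^T\tilde{\mathbf x}+O(h)$ we get $E_t\Delta=g(\mathbf b^T\mathbf z+O(h))$ and $E_t\Delta^2=g^2(v+o(1))$. Hence

$$-4\omega\ell g\le E_t\Delta\le-\tfrac12\omega\ell g,\qquad E_t\Delta^2\ge\tfrac12vg^2.\tag{11}$$

We now construct one Lyapunov function for each inequality in (10).

*Step 1: The direction.* Independence of $x_1$ and $E(\mathbf ud)=\mathbf 0$ give

$$E_t[\zeta(\mathbf u-x_1\mathbf z)]=\mathbf K\mathbf z+O(h),$$

$$E_t[\zeta(\mathbf u-x_1\mathbf z)\Delta]=g\big(E(x_1^2\mathbf ud)+O(\ell)\big)=O(g\ell).$$

Insert $(1-\Delta)^{-1}=1+\Delta+O(g^2)$ in (9) and multiply by $(t+1)^\kappa$. We obtain $|\mathbf Z^+-\mathbf Z|=O(t^{\kappa-1})$ and

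$$E_t(\mathbf Z^+-\mathbf Z)=-\frac1t(\mathbf K-\kappa\mathbf I)(\mathbf Z-\mathbf f)+O\big(t^{\kappa-3/2}+t^{-1-\alpha}+t^{\kappa-1}g^2\big).$$

The matrix $\mathbf K-\kappa\mathbf I$ is positive semidefinite, and $t^{2\kappa-2}\le t^{\kappa-3/2}$. Therefore $V_1=|\mathbf b|^2|\mathbf Z-\mathbf f|^2/\omega^2$ satisfies

$$E_tV_1^+\le V_1+C\big(t^{\kappa-3/2}+t^{-1-\alpha}+t^{\kappa-1}g^2\big).\tag{12}$$

*Step 2: The gain.* Fix $A\ge1$ with $Av/36\ge8\omega+1$, and let

$$F(g,\ell)=g+A\ell\log(1+g/\ell).$$

This function is increasing in both arguments and homogeneous of degree one. Its first two derivatives in $g$ are $1+A\ell/(\ell+g)$ and $-A\ell/(\ell+g)^2$. Put $\hat g=g(1-\Delta)$, so that $0<\hat g\le2g$. Taylor's formula and (11) give

$$E_tF(\hat g,\ell)-F(g,\ell)\le\ell g^2\left[4\omega\Big(1+\frac{A\ell}{\ell+g}\Big)-\frac{Avg^2}{4(\ell+2g)^2}\right].$$

If $g\ge A\ell$, the bracket is at most $8\omega-Av/36\le-1$. If $g<A\ell$, the bracket is bounded above and $\ell g^2\le A^2\ell^3$. In either case,

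$$E_tF(\hat g,\ell)\le F(g,\ell)-\ell g^2+C\ell^3.$$

Let $q=t/(t+1)$. Since $\alpha<\kappa<1$, monotonicity and homogeneity give

$$F(g^+,\ell^+)=F(q\hat g,q^\kappa\ell)\le q^\alpha F(\hat g,\ell).$$

Thus $V_2=t^\alpha F(g,\ell)$ satisfies

$$E_tV_2^+\le V_2-t^{\alpha-\kappa}g^2+Ct^{\alpha-3\kappa}.\tag{13}$$

*Step 3: The size of the weight.* For $y=1/g=th$, (9) gives

$$y^+-y=\frac{y\Delta+h}{1-\Delta}=O(1),\qquad E_t(y^+-y)\le-\tfrac12\omega\ell+C(g+h).$$

Choose $c_1>0$ so that the last expression is at most $-\omega\ell/4$ whenever $g\le c_1\ell$ and $t$ is large. In that case, for a sufficiently small fixed $\delta>0$,

$$E_t\exp\big(\delta\ell(y^+-y)\big)\le1-\tfrac14\delta\omega\ell^2+C\delta^2\ell^2\le1.$$

If instead $g>c_1\ell$, then $\ell y^+\le C$. Since $\ell^+\le\ell$, the function $V_3=t^{-2}\exp(\delta\ell y)$ satisfies, in both cases,

$$E_tV_3^+\le V_3+Ct^{-2}.\tag{14}$$

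*Step 4: Remaining in the region.* Let $V=V_1+V_2+V_3$. For large $t$, the inequality $V<1$ implies (10). Indeed, $V_1<1$ and $V_2<1$ give the last two conditions, while $V_3<1$ gives $y\le(2/\delta)t^\kappa\log t\le\sqrt t$.

Since $\kappa-1<\alpha-\kappa$, the negative term in (13) absorbs the last term in (12). Hence, whenever $V<1$ and $t$ is large,

$$E_tV^+\le V+e_t,\qquad e_t=C\big(t^{\kappa-3/2}+t^{-1-\alpha}+t^{\alpha-3\kappa}\big),\qquad\sum_te_t<\infty.$$

Let $\tau$ be the first time $t\ge T$ at which $V\ge1$. Then $V(t\wedge\tau)+\sum_{k\ge t\wedge\tau}e_k$ is a nonnegative supermartingale, and the maximal inequality gives

$$P(\tau<\infty)\le V(T)+\sum_{k\ge T}e_k.\tag{15}$$

At time $T$, the weight vector

$$\mathbf W_T=[T^{1-\kappa};\ T^{1-2\kappa}\mathbf f-\gamma]$$

has $\mathbf Z=\mathbf f$ and $g=\ell$. Its value of $V$ is $(1+A\log2)T^{\alpha-\kappa}+T^{-2}\exp(\delta)$, which tends to zero.

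Let $O_T$ be the open set on which $w_1>0$ and $V(T)<\epsilon/2$. For large $T$ it contains $\mathbf W_T$, and the right side of (15) is less than $\epsilon$ throughout it. On $\{\tau=\infty\}$, (10) holds forever. Hence no alarm occurs, and (8) follows because $h\Psi=[1;\mathbf z-h\gamma;-h]$. This proves 1).

*Step 5: Reaching the region.* Let the support contain the ball $|\xi|^2\le2\phi_0$. Suppose that $\mathbf w=p\mathbf e$, with $p\ge0$ and $|\mathbf e|=1$. For $0\le\phi\le\phi_0$, the sample

$$\xi=\sqrt{\frac{\phi}{1+p^2}}\;\big[(p-1)\mathbf e;\ -(1+p)\big]$$

has squared norm $2\phi$, so it lies in the support. For this sample, (1) and (2) give

$$\mathbf w^+=\Big(p+\frac{\phi(1+p^2)}t\Big)\mathbf e,\qquad|m|=\frac{\phi(1+p)}t.\tag{16}$$

Start from $p(t_0)=0$. Fix $\chi\in[0,1]$ and at each step use

$$\phi=\chi\min\Big\{\phi_0,\ \frac{t\theta(t)}{2(1+p)}\Big\},$$

which ensures $|m|\le\theta(t)/2$. The value $p(T)$ is continuous in $\chi$, does not depend on $\mathbf e$, and vanishes for $\chi=0$. For $\chi=1$,

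$$p^+-p\ge\frac{1+p}{t}\min\Big\{\frac{\phi_0(1+p)}2,\ \frac{t\theta(t)}4\Big\}.$$

Since $t\theta(t)\to\infty$, this first shows that $p\to\infty$. The minimum then eventually exceeds $2$, so $p(T)$ grows at least as fast as a constant multiple of $T^2$.

For every large $T$, some $\chi$ therefore gives $p(T)=|\mathbf W_T|$. With $\mathbf e=\mathbf W_T/|\mathbf W_T|$, we obtain a finite string of samples in the support which leads from zero weights to $\mathbf W_T$ with $|m|\le\theta/2$ throughout. By continuity, all nearby strings lead into $O_T$ without an alarm. These strings have positive probability, so 1) proves the assertion for $\Psi_0$.

From any other state, use $\phi=\phi_0$ in (16). The same growth argument gives $|m|\to\infty$ for the unmonitored rule. By continuity, the monitored rule therefore raises an alarm with positive probability. It then restarts from $\Psi_0$, and the preceding case applies. This completes the proof. $\square$

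## III. CONVERGENCE AND DIVERGENCE OF THE MONITORED RULE

### A. Review of Previous Approaches

*1) Analyses of TLS neurons:* Subsequent work on TLS neurons describes the domain of convergence of the TLS gradient flow and again recommends zero initial weights [7]. Growth of the weight norm in unconstrained minor component rules is studied in [8]. To our knowledge, the gain test of [4] has not been analyzed in this literature. The differential equation alone does not describe the runs in Theorem 1. For the source (4), they lie in the half-space from which it blows up in finite time, yet their weights grow only polynomially.

*2) Stochastic approximation with restarts:* Expanding truncations [9]–[11] remove the need for a prior bound on the solution. They restart the recursion when it leaves a compact set, so the iterates are bounded after the last restart. Under the gain test this implication fails, as Theorem 1 shows.

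*3) Avoidance of unstable equilibria:* When $|m|\le1/2$, (1) can be factored as

$$\Psi^+=(1-m)\Big(\mathbf I-\frac{1+r}{t}\,\xi\xi^T\Big)\Psi,\qquad r=\frac{m}{1-m}.\tag{17}$$

The direction of $\Psi$ thus follows the anti-Hebbian form of the Oja–Karhunen recursion [12], with an error $O(|m|/t)$. Nonconvergence theorems [13], [14] exclude unstable limits when such errors are sufficiently small. In (8) the error is summable, but the direction still converges to a wrong eigenvector. We show next that the bound $|m|=O(t^{-1/2})$ restores avoidance. The escape argument follows the two-stage method of Pemantle [13].

### B. The Proposed Theorem

*Theorem 2:* Consider the monitored rule with (3), from any initial time and state.

1) If $1/2\le\beta<1$, then for every regular source, almost surely there are finitely many alarms and $\Psi(t)\to\Psi^*$.

2) If $0\le\beta<1/2$ and $n\ge2$, there is a regular source for which, with positive probability, there are finitely many alarms and $|\Psi(t)|\to\infty$.

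3) If $\beta\ge1$, there is a regular source for which $P(\Psi(t)\to\Psi^*)=0$.

4) If $0<\beta<1/2$, the conclusion of 1) holds for every regular source such that no eigenvector of $\mathbf R$ has last component zero. The same is true for $\beta=0$ if, in addition, the support contains a ball centered at the origin. $\square$

We need a lemma on the linear recursion behind (17). For a regular source, write $\mathbf B(t)=\xi(t)\xi(t)^T$ and consider

$$\mathbf y(t+1)=\frac1{1-\lambda/t}\Big(\mathbf I-\frac{1+r(t)}t\mathbf B(t)\Big)\mathbf y(t),\qquad|r(t)|\le\frac{2\theta_0}{\sqrt t}.\tag{18}$$

For $s>\|\mathbf R\|$, let $\Phi(t,s)=\prod_{k=s}^{t-1}(\mathbf I-\mathbf R/k)/(1-\lambda/k)$. Diagonalizing $\mathbf R$ shows that

$$\nu\nu^T\preceq\Phi(t,s)\preceq\mathbf I,\qquad\lim_{t\to\infty}\Phi(t,s)=\nu\nu^T.\tag{19}$$

*Lemma 1:* For almost every sample sequence there are numbers $\epsilon_s\to0$ with the following property. For all large $s$, every solution of (18) on an interval $[s,t]$, with any admissible $r(\cdot)$, satisfies

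$$|\mathbf y(t)-\Phi(t,s)\mathbf y(s)|\le\epsilon_s|\mathbf y(s)|.\tag{20}$$

Moreover, if a nonzero solution defined for all large $t$ has $\limsup|\nu^T\mathbf y(t)|/|\mathbf y(t)|>0$, then its angle with the line spanned by $\nu$ tends to zero. $\square$

*Proof of Lemma 1:* We use a near-identity substitution, as is standard for perturbed linear difference equations [15]. The series $\sum_kk^{1/4}(\mathbf B(k)-\mathbf R)/(k-\lambda)$ has independent centered terms with summable variances, so it converges almost surely. Summation by parts gives

$$\mathbf S(t):=\sum_{k\ge t}\frac{\mathbf B(k)-\mathbf R}{k-\lambda}=O(t^{-1/4}).$$

In this proof, constants may depend on the sample sequence, but not on $r(\cdot)$.

Put $\mathbf M(t)=\Phi(t+1,t)=\mathbf I+O(1/t)$. The one-step matrix in (18) equals

$$\mathbf M(t)-\mathbf S(t)+\mathbf S(t+1)+O(t^{-3/2}),$$

and $\mathbf S(t)-\mathbf S(t+1)=O(1/t)$. Multiplying this matrix on the left by $\mathbf I-\mathbf S(t+1)$ gives $\mathbf M(t)(\mathbf I-\mathbf S(t))+O(t^{-5/4})$. Hence $\hat{\mathbf y}=(\mathbf I-\mathbf S)\mathbf y$ satisfies

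$$\hat{\mathbf y}(t+1)=\big(\mathbf M(t)+O(t^{-5/4})\big)\hat{\mathbf y}(t).$$

Since $\|\mathbf M(t)\|\le1$, the product of these matrices differs from $\Phi(t,s)$ by at most $\prod_{k\ge s}(1+Ck^{-5/4})-1=O(s^{-1/4})$. Undoing the substitution proves (20).

For the last assertion, take $\delta>0$ and arbitrarily large $s$ with $|\nu^T\mathbf y(s)|\ge\delta|\mathbf y(s)|$. By (19) and (20), the sine of the angle has upper limit at most $\epsilon_s/\delta$. Now let $s\to\infty$. $\square$

*Proof of Theorem 2:* For 2), apply Theorem 1 to the source (4) with $(1+\beta)/3<\kappa<1/2$.

For 3), take a regular source with $\Psi^*\ne\Psi_0$. Since it has a density, it can be rescaled so that $|d\,\xi^T\Psi^*|>2\theta_0$ with positive probability. Such samples almost surely occur infinitely often. If $\Psi(t)\to\Psi^*$, every sufficiently late one causes a reset to $\Psi_0$, which is a contradiction.

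For the remaining parts, let $0\le\beta<1$. Call step $t$ *quiet* if it has no alarm and $|m(t)|\le\theta_0/\sqrt t$. By (17), during a late interval of quiet steps, $\Psi$ is a positive multiple of a solution of (18).

*Step 1: There are finitely many alarms.* While $|\Psi(t)|\le2/c^2$ we have $|m(t)|\le C/t$, so step $t$ is quiet if $t$ is large. Suppose that $\Psi(s)=\Psi_0$ for a large $s$, and that $N>s$ is the first time at which $|\Psi(N)|>2/c^2$. Apply (19) and (20) with $\mathbf y(s)=\Psi_0$ to get

$$-y_{n+1}(N)=\Psi_0^T\mathbf y(N)\ge c^2-\epsilon_s,\qquad|\mathbf y(N)|\le1+\epsilon_s.$$

Thus $|\Psi(N)|\le(1+\epsilon_s)/(c^2-\epsilon_s)\le2/c^2$, a contradiction. A sufficiently late alarm is therefore the last one.

*Step 2: Almost every eventually quiet run converges.* Fix a large deterministic $s$. Define a solution of (18) by $\mathbf y(s)=\Psi(s)$, with $r=m/(1-m)$ at quiet steps and $r=0$ at the others. It is adapted and never zero. It is parallel to $\Psi$ on the event that all steps from $s$ onward are quiet.

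Put $\mathbf Y=\mathbf y/|\mathbf y|$ and $U=\nu^T\mathbf Y$. With deterministic error bounds,

$$\mathbf Y^+=\mathbf Y-\frac1t\big(\mathbf B-(\mathbf Y^T\mathbf B\mathbf Y)\mathbf I\big)\mathbf Y+O(t^{-3/2}),\tag{21}$$

$$U^+-U=O(1/t),\qquad E_t(U^+-U)=\frac{\mathbf Y^T\mathbf R\mathbf Y-\lambda}{t}\,U+O(t^{-3/2}).\tag{22}$$

We claim that $P(U\to0)=0$.

Fix $J>0$ and let $X=\sqrt t\,U$. While $|X|\le J$, (21) gives

$$X^+-X=-t^{-1/2}(\nu^T\xi)(\xi^T\mathbf Y)+O(1/t),$$

with a constant depending on $J$. The source has a density, so the minimum $c_0$ of $E[(\nu^T\xi)^2(\xi^T\mathbf Y)^2]$ over unit vectors $\mathbf Y$ is positive. Hence, for large $t$,

$$|E_t(X^+-X)|\le C_J/t,\qquad E_t(X^+-X)^2\ge c_0/(2t).$$

Choose $L>0$ with $L^2c_0/8-LC_J\ge1$. For large $t$ we have $\exp(-L|X^+-X|)\ge1/2$, and Taylor's formula gives

$$E_t\cosh(LX^+)-\cosh(LX)\ge\frac{\cosh(LX)}t\Big(\frac{L^2c_0}8-LC_J\Big)\ge\frac1t.$$

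Let $\tau$ be the first time, from a large $t_1$ onward, at which $|X|>J$. Summing the last inequality gives $E\sum_{t_1\le t<\tau}1/t\le\cosh(L(J+1))$. Thus $\tau<\infty$ almost surely.

Suppose that $U(\tau)>J/\sqrt\tau$; the other sign is symmetric. By (22), the drift accumulated after $\tau$ is at least $-C_1/\sqrt\tau$ for as long as $U$ stays positive. The martingale part has total conditional variance at most $C_1/\tau$. Here $C_1$ does not depend on $J$, so we may choose $J\ge4C_1$ with $16C_1/J^2\le1/2$. By the maximal inequality, with conditional probability at least $1/2$ the martingale part never exceeds $J/(4\sqrt\tau)$ in magnitude. In that case, by induction, $U(t)\ge J/(2\sqrt\tau)$ for all $t\ge\tau$.

It follows that the probability of $U\to0$, given the samples before $t_1$, is at most $1/2$ for every large $t_1$. Lévy's zero–one law proves the claim. By Lemma 1, the line through $\mathbf y(t)$ converges to the line through $\nu$. Since $c\ne0$, we get $\Psi(t)\to\Psi^*$ almost surely on the event that all steps from $s$ onward are quiet. Taking the union over $s$ finishes this step.

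For $\beta\ge1/2$, every step without an alarm is quiet. Steps 1 and 2 therefore prove 1).

*Step 3: Under the hypotheses of 4), $m(t)\to0$.* For $\beta>0$, this follows from Step 1. Let $\beta=0$. The support condition and compactness of the unit sphere give $c_2,p_2>0$ such that

$$P(\mathbf e^T\mathbf x\le-c_2,\ d\ge c_2)\ge p_2$$

for every unit vector $\mathbf e$. Take $\mathbf e=\mathbf w/|\mathbf w|$. If $|\mathbf w|$ is large, such a sample gives $|m|\ge c_2^2|\mathbf w|/t$. Unless it raises an alarm, it also gives

$$|\mathbf w^+|\ge\mathbf e^T\mathbf w^+\ge|\mathbf w|+\frac{c_2^2|\mathbf w|^2}{2t}.$$

Thus, if $|\mathbf w|/t\ge\delta>0$ at a large time, each such sample either raises an alarm or multiplies $|\mathbf w|/t$ by at least $1+c_2^2\delta/4$. A fixed number $k$ of them in succession forces an alarm, so the conditional probability of a future alarm is at least $p_2^k$. By Step 1 and Lévy's zero–one law, that conditional probability tends to zero almost surely. Hence $|\mathbf w(t)|/t\to0$, and so $m(t)\to0$.

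*Step 4: Under the hypotheses of 4), $\Psi(t)$ is bounded.* Now let

$$\mathbf Y=\Psi/|\Psi|,\qquad\rho=\mathbf Y^T\mathbf R\mathbf Y,\qquad D=|(\mathbf R-\rho\mathbf I)\mathbf Y|^2.$$

After the last alarm, (17) and Step 3 give (21) with remainder $o(1/t)$. Therefore

$$\rho^+-\rho=-\frac2t\big(D+o(1)\big)+N_t,\qquad|D^+-D|\le C/t,\tag{23}$$

where the $N_t$ are martingale differences of size $O(1/t)$. Their sum converges almost surely.

The quantity $D$ is at least the squared distance from $\rho$ to the spectrum of $\mathbf R$. By (23), $\rho$ can therefore cross a closed interval free of eigenvalues upward only finitely often. Hence $\rho$ converges.

If $D(t)\ge\delta>0$, then $D\ge\delta/2$ on a following stretch of times $k$ with $\sum1/k\ge\delta/(2C)$. For large $t$, (23) makes $\rho$ fall by a fixed positive amount on that stretch. This can happen only finitely often, so $D\to0$.

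Every limit point of $\mathbf Y$ is thus an eigenvector of $\mathbf R$, and by hypothesis has nonzero last component. It follows that $|\Psi|=1/|Y_{n+1}|$ is bounded. Then $m(t)=O(1/t)$, the run is eventually quiet, and Step 2 proves 4). This completes the proof. $\square$

## IV. DISCUSSIONS

Taking $\beta=1/2$ and $\theta_0=\sqrt a$ in Theorem 2 gives a simple replacement for the gain test:

$$\text{reset to }\Psi_0\text{ whenever }m(t)^2>\mu(t).\tag{24}$$

It adds one multiplication and one comparison to (1), whatever the value of $n$, and it needs no bound on $\Psi^*$. With $\mu(t)=a/t$, it gives almost sure convergence for every regular source. For $n\ge2$, loosening the threshold by a factor $t^\epsilon$ destroys this guarantee, however small $\epsilon>0$ is.

Under the conditions of part 4), failure requires an eigenvector with last component zero. This is a nongeneric property, but an irrelevant independent input always produces it.

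Excluding such sources does not give a uniform guarantee. Let $\beta<1/2$ and $a=1$, and choose $\kappa$ in (4) to satisfy (7). Let $p_0>0$ be the probability of an alarm-free divergent run from $\Psi_0$ supplied by Theorem 1. Mix (4), with weight $\epsilon$, with a regular source for which

$$\det[\Psi_0,\mathbf R\Psi_0,\dots,\mathbf R^n\Psi_0]\ne0.$$

This condition says exactly that no eigenvector has last component zero. For the mixture, the determinant is a nonzero polynomial in $\epsilon$, so part 4) applies for all small $\epsilon>0$. Nevertheless, for every large $N$, the mixture gives $w_1(N)\ge\sqrt N$ without an alarm with probability at least $(1-\epsilon)^Np_0$. Undetected excursions can thus be arbitrarily long and large, with probability bounded below, while the eigenvalue gap stays bounded away from zero.

The results have several limits. They concern independent samples, the learning rate $a/t$, and power-law thresholds. The probability of divergence from $\Psi_0$ is proved to be positive, but it may be very small. Finally, (7) is proved only to be sufficient for a given source. The exact statement is the range of $\beta$ that works for all regular sources.

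## V. CONCLUSIONS

We have shown that, with learning rate $a/t$, the constrained anti-Hebbian rule can diverge on a well-conditioned problem while its self-feedback gain tends to zero. No constant threshold on that gain can therefore guarantee convergence. For at least two weights and thresholds proportional to $t^{-\beta}$ with $\beta\ge0$, re-initialization gives almost sure convergence on all regular sources exactly when $1/2\le\beta<1$. The test (24) attains the endpoint $\beta=1/2$ and keeps the low cost that motivated the proposal of Choy and Siu.
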